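# Cumulant tests and the true noise threshold of latent causal structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite test for latent causal structures was benchmarked on perfectly correlated variables subjected to local noise. The amount of noise at which this family truly becomes compatible with a causal structure was left undetermined. Here we show that for $M$ observables with a latent parent for every pair, the true critical visibility is of order $1/M$, while the semidefinite test accepts up to $1/\sqrt{M-1}$. The upper bound follows from inequalities for joint cumulants of every order, valid for classical and quantum sources. The lower bound follows from an explicit model that realizes prescribed cumulants exactly. Together they determine the critical visibility of every permutation symmetric distribution, up to a factor that depends only on the alphabet size. For classical latent variables of any bounded degree we obtain the order $1/M$ up to logarithmic factors.

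## I. INTRODUCTION

Independent common causes restrict the correlations that can be observed among their effects. The set of distributions that a causal structure allows is hard to describe, so one usually works with necessary conditions. A particularly tractable one is due to Kela, von Prillwitz, Åberg, Chaves and Gross [1]: the observable covariance matrix must be a sum of positive semidefinite terms, one for each latent variable, supported on the children of that variable. This semidefinite test has since been extended to quantum sources [2], related to coherence theory [3], and proved beyond quantum theory for a large class of networks [4].

To assess the test, Ref. [1] introduces a monotone family of distributions. One starts with $M$ copies of a uniformly random symbol from an alphabet of size $D$, and replaces each copy independently by a fresh symbol with probability $p$. For each causal structure there is a value $p^*$ at which the family becomes compatible. As $p^*$ is unknown, Ref. [1] compares tests with one another. Here we ask: *where is the true transition, and how far from it is the semidefinite test when there are many observables?*

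The available tools do not answer this. Finner's inequality [5] and its quantum version [6] involve the full distribution, but on the binary family they reject nothing that the semidefinite test accepts (section VII). The inflation hierarchy is complete [7] and gives precise numerical bounds for small networks [8], but its size grows rapidly with $M$. In the opposite direction, the triangle is known to allow a neighborhood of the uniform distribution [6] (see also [9]); we need a quantitative statement of this kind for all $M$.

Related results in probability concern latent variables with few children, for which there are Chernoff bounds [10]. Cumulants can also be bounded by counting spanning trees of a dependency graph [11]. In our setting that graph is complete, so those bounds carry no causal information. Both [1] and [2] suggest higher moments as a direction for further work, and they turn out to be the right tool.

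### A. Main assumptions and results

As in [1], we consider bipartite directed acyclic graphs (DAGs) with edges from independent latent variables to observables. Let $G_M$ be the DAG with one latent parent for every pair of observables, so that $G_3$ is the triangle. We call $v=1-p$ the visibility.

On $G_M$ the semidefinite test accepts the monotone family precisely for $v\le 1/\sqrt{M-1}$. We show that the true transition satisfies

$$
\frac{c_D}{3M}\le 1-p^*\le\frac{7}{M-1},
$$

for classical as well as quantum sources, where $c_D>0$ depends only on $D$.

This follows from a characterization of all permutation symmetric distributions. If $\kappa_r$ is the joint cumulant tensor of $r$ distinct observables, then compatibility with $G_M$ requires

$$
\|\kappa_r\|\le\Big(\frac{r-1}{M-1}\Big)^{r-1},\qquad r=2,\dots,M.
$$

Conversely, every symmetric distribution that satisfies these inequalities becomes *exactly* compatible after an amount of local noise that does not depend on $M$.

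The characterization holds order by order. For even $R$, the best possible test based on $R$-partite marginals has its threshold on the monotone family at order $M^{-1+1/R}$. Finally, for classical latent variables with at most $d$ children we prove that $1-p^*\le Cd(\ln M)^{24}/M$.

### B. Structure of the paper

Section II introduces cumulants and critical visibilities. Section III derives the cumulant inequalities, and section IV proves their converse. Section V treats latent variables of higher degree. In section VI we locate the transition of the monotone family, and in section VII we compare with earlier tests. Section VIII contains a summary and outlook.

## II. CUMULANTS AND LOCAL NOISE

Throughout, $M\ge3$, and the observables $O_1,\dots,O_M$ take values in $\{1,\dots,D\}$ with $D\ge2$. A distribution is compatible with a bipartite DAG if it is the observable marginal of $\prod_nP(L_n)\prod_mP(O_m|\mathrm{pa}(O_m))$. In a quantum model, each latent node instead distributes a state among its children. The total state is the tensor product of these states, and $O_m$ is the outcome of a measurement on the systems received at node $m$.

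Let $Y_m$ be a function of $O_m$ with values in a real Euclidean space, that is, a feature map. The cumulant tensors $\kappa(U)$, for nonempty $U\subseteq\{1,\dots,M\}$, are defined recursively by

$$
E\bigotimes_{m\in U}Y_m=\sum_{\pi\vdash U}\ \bigotimes_{B\in\pi}\kappa(B),\tag{1}
$$

where $\pi$ runs over the partitions of $U$. For $|U|\ge2$ they are multilinear in the $Y_m$ and unchanged when constants are added. Norms of tensors are Euclidean.

For a permutation symmetric distribution $P$ we use the orthonormal feature maps $Y_m=e_{O_m}\in\mathbb R^D$. Then $\kappa(U)$ is a symmetric tensor $\kappa_r$ that depends only on $r=|U|$. For $2\le R\le M$ we define

$$
\Lambda_R(P):=\max_{2\le r\le R}\Big[\Big(\frac{M-1}{r-1}\Big)^{r-1}\|\kappa_r\|\Big]^{1/r}.\tag{2}
$$

Let $P_v$ be the result of replacing each observable independently by a uniformly random symbol with probability $1-v$. Conditioned on the original outcomes, the new features are independent, with means $vY_m$ plus constants. Hence $\kappa(U)$ is multiplied by $v^{|U|}$ for $|U|\ge2$, and

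$$
\Lambda_R(P_v)=v\,\Lambda_R(P).\tag{3}
$$

We let $v_R(P)$ be the supremum of all $v\in[0,1]$ for which some distribution compatible with $G_M$ has the same $R$-partite marginals as $P_v$. We define $v_R^Q(P)$ in the same way for quantum models. Thus $v_M$ is the true critical visibility, and $v_R$ is the best threshold attainable by any test that only sees $R$-partite marginals.

## III. CUMULANT INEQUALITIES FOR LATENT VARIABLES WITH TWO CHILDREN

We first write cumulants as sums over connected graphs. Classically this amounts to expanding each response function in an orthonormal product basis. The quantum argument is in the spirit of the quantum Finner inequality [6].

We attach an index $k_e$ to each pair $e$ of observables and write $k_{\partial m}=(k_e)_{e\ni m}$. We say that $k$ *connects* $U$ if the pairs with $k_e\neq0$ lie inside $U$ and form a connected graph with vertex set $U$.

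**Lemma 1.** *Consider a quantum model on $G_M$ with finite-dimensional sources. To each real function $f_m$ of $O_m$ one can assign a complex array $c_m(k_{\partial m})$, with $\sum|c_m|^2\le Ef_m^2$, such that the cumulants of $f_1,\dots,f_M$ are*

$$
\kappa(U)=\sum_{k\ \mathrm{connects}\ U}\ \prod_{m\in U}c_m(k_{\partial m}).\tag{4}
$$

*Proof.* By giving a purifying system to one child, we may take each source to be pure, $|\psi_e\rangle=\sum_i\sqrt{\lambda_{e,i}}\,|ii\rangle$. We compress the measurements to the Schmidt supports. With $\lambda_e=\mathrm{diag}(\lambda_{e,i})$ we have

$$
\langle\psi_e|A\otimes A'|\psi_e\rangle=\sum_{i,j}(\lambda_e^{1/4}A\lambda_e^{1/4})_{ij}\,(\lambda_e^{1/4}A'\lambda_e^{1/4})_{ij}.
$$

Choose a Hilbert–Schmidt orthonormal basis of real matrices, indexed by $k_e$, whose element number $0$ is $\lambda_e^{1/2}$. In this basis the right-hand side is the sum over $k_e$ of the products of coefficients.

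Let $\{F^m_x\}$ be the measurement at node $m$. Put $A_m=\sum_xf_m(x)F_x^m$ and $\varrho_m=\bigotimes_{e\ni m}\lambda_e$, and let $c_m$ be the coefficient array of $\varrho_m^{1/4}A_m\varrho_m^{1/4}$ in the product basis. By the Cauchy–Schwarz and operator Jensen inequalities,

$$
\sum|c_m|^2=\mathrm{tr}(\varrho_m^{1/2}A_m\varrho_m^{1/2}A_m)\le\mathrm{tr}(\varrho_mA_m^2)\le Ef_m^2 .
$$

The constant function $1$ has the array $\delta_{k_{\partial m},0}$. By multilinearity, $E\prod_{m\in U}f_m$ is therefore the sum of $\prod_{m\in U}c_m(k_{\partial m})$ over all $k$ that vanish on pairs not contained in $U$. Sorting these $k$ by their connected components and comparing with (1) gives (4). ∎

**Proposition 1.** *Consider a classical or quantum model on $G_M$, with arbitrary feature maps and $\sigma_m^2:=\mathrm{tr}\,\mathrm{Cov}(Y_m)$. For every $U$ with $|U|\ge2$,*

$$
\|\kappa(U)\|\le\prod_{m\in U}\sigma_m.\tag{5}
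$$

*Moreover, if $U$ is a uniformly random set of size $r\ge2$, then*

$$
E_U\|\kappa(U)\|^{2/r}\le\Big(\frac{r-1}{M-1}\Big)^{2(r-1)/r}\frac1M\sum_{m=1}^M\sigma_m^2.\tag{6}
$$

*In particular, a symmetric distribution that shares its $R$-partite marginals with such a model has $\Lambda_R\le1$.*

*Proof.* Classical models are limits of models with finite latent alphabets, which are special quantum models. Quantum models are limits of finite-dimensional ones, by truncation of the Schmidt decompositions. Since the inequalities survive limits, we may use Lemma 1. We center the features and apply the lemma to their components $Y_m^x$, obtaining arrays $c_m^x$.

For a set $N$ of observables, let $\omega_m^x(N)$ be the sum of $|c_m^x(k_{\partial m})|^2$ over those $k_{\partial m}$ that are nonzero exactly on the pairs joining $m$ to $N$. Put $\omega_m=\sum_x\omega^x_m$, so that $\sum_N\omega_m(N)\le\sigma_m^2$.

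Let $|U|=r$ and $0<\rho\le1$, and let $|k_{\partial m}|$ count the nonzero entries of $k_{\partial m}$. A connected graph on $U$ has at least $r-1$ edges, so every $k$ that connects $U$ satisfies

$$
1\le\rho^{r-1}\prod_{m\in U}\rho^{-|k_{\partial m}|/2}.
$$

Insert this in (4), take absolute values, and extend the sum to all $k$ supported inside $U$. Each index then occurs in exactly two factors. Repeated use of Cauchy–Schwarz, which is Finner's inequality [5] for counting measure, bounds the sum by the product of the Euclidean norms of the factors. Squaring and summing over the components of the tensor gives

$$
\|\kappa(U)\|^2\le\rho^{2(r-1)}\prod_{m\in U}b_m(U),\qquad b_m(U):=\sum_{N\subseteq U\setminus\{m\}}\rho^{-|N|}\omega_m(N).\tag{7}
$$

The choice $\rho=1$ proves (5).

Now take $\rho=(r-1)/(M-1)$. Conditioned on $m\in U$, a fixed set $N\not\ni m$ lies in $U$ with probability at most $\rho^{|N|}$. Thus $E[b_m(U)\,|\,m\in U]\le\sigma_m^2$. By (7) and the inequality of arithmetic and geometric means,

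$$
E_U\|\kappa(U)\|^{2/r}\le\rho^{2(r-1)/r}\,E_U\frac1r\sum_{m\in U}b_m(U)\le\rho^{2(r-1)/r}\frac1M\sum_m\sigma_m^2 .
$$

The last claim follows since orthonormal feature maps have $\sigma_m\le1$. ∎

Inequality (5) is attained by placing independent random signs on the edges of a cycle and letting each node output the product of its two signs. Without the causal assumption, the cumulant of $r$ signs can grow factorially with $r$, as section VI shows.

## IV. REALIZING GIVEN CUMULANTS

We now turn to the converse. The latent variables will form a sparse random directed graph. Random signs remove every contribution except those of rooted trees, and the root of each tree supplies the desired cumulant.

Two points need care. The root must learn the composition of its tree without making the tree too unlikely. Also, the absence of an edge correlates its two endpoints, and this must be compensated exactly.

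### A. Two combinatorial estimates

For a vertex $w$ of a rooted tree $T$, let $T_w$ consist of $w$ and its descendants.

**Lemma 2.** *For $a\ge1$, the sum over all rooted trees on $j$ labeled vertices satisfies*

$$
\sum_T\prod_{w\ne\mathrm{root}}|T_w|^{-a}\ge j!\,e^{-(a-1)(j-1)}.
$$

*Proof.* By the hook formula for trees [12], a random ordering puts every vertex of $T$ after its descendants with probability $\prod_w|T_w|^{-1}$. For a fixed ordering, $(j-1)!$ trees have this property. Since the root contributes the factor $1/j$, the sum equals $j!$ for $a=1$. There are $j^{j-1}$ rooted trees, so Jensen's inequality gives the lower bound $j!\,(j!/j^{j-1})^{a-1}$. Finally, $j!\ge j^je^{1-j}$. ∎

We use Penrose's tree-graph inequality [13]. For edge weights $g_e\in[-1,0]$ on a complete graph, it states that the sum of $\prod g_e$ over connected spanning subgraphs is at most, in absolute value, the sum of $\prod|g_e|$ over spanning trees.

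**Lemma 3.** *Let $\mathsf m_r$, for $r\le R$, be symmetric tensors whose cumulants, in the sense of (1), have entries bounded by $\alpha^r(r-1)!\,M^{1-r}$. If $0\le\eta\le1/M$, then the cumulants $\tilde\kappa_r$ of the tensors $(1-\eta)^{\binom r2}\mathsf m_r$ have entries bounded by $(2e\alpha)^r\,r!\,M^{1-r}$.*

*Proof.* For a partition $\pi$ of a set of size $r$, write

$$
(1-\eta)^{\binom r2}=\prod_{B\in\pi}(1-\eta)^{\binom{|B|}2}\prod_{\{B,B'\}}(1+g_{BB'}),\qquad g_{BB'}=(1-\eta)^{|B||B'|}-1 .
$$

Expanding the last product and sorting by connected components yields

$$
\tilde\kappa(U)=\sum_{\pi\vdash U}\Big[\bigotimes_{B\in\pi}(1-\eta)^{\binom{|B|}2}\kappa(B)\Big]\sum_{H}\prod_{\{B,B'\}\in H}g_{BB'},
$$

where $H$ runs over connected graphs on the blocks of $\pi$. We have $-\min(1,\eta|B||B'|)\le g_{BB'}\le0$. If $\pi$ has $k$ blocks, Penrose's inequality and the weighted Cayley formula bound the inner sum by $\eta^{k-1}r^{k-2}\prod_B|B|$.

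The sum of $\prod_B|B|!$ over all partitions into $k$ blocks is $\frac{r!}{k!}\binom{r-1}{k-1}$. Each entry of $\tilde\kappa_r$ is thus at most

$$
\alpha^rM^{1-r}\sum_{k=1}^r r^{k-2}\,\frac{r!}{k!}\binom{r-1}{k-1}\le(2e\alpha)^r\,r!\,M^{1-r}.\qquad∎
$$

### B. Construction of the model

**Proposition 2.** *Let $c_D:=(32D^3e^{D+3})^{-1}$. Suppose that $P$ is symmetric, that its single-variable marginal $\mu$ has $\mu(x)\ge1/(2D)$ for all $x$, and that $\Lambda:=\Lambda_R(P)\le c_D$. Then there is a classical model on $G_M$ with the same $R$-partite marginals as $P$.*

*Proof.* A *histogram* is a vector $h$ of $D$ nonnegative integers, and $|h|$ denotes their sum. There are $\binom{j+D-1}{D-1}\le Dj^{D-1}$ histograms with $|h|=j\ge1$. Put $\theta=1/(4DM)$ and $b=1/(2D)$.

*The latent variables.* Each pair is either idle or active. An active pair carries an orientation, a histogram $h$ with $1\le|h|\le R$, and an independent uniform sign. Each combination of orientation and histogram has probability $\theta|h|^{-(D+1)}$. The probability $\eta$ of being active satisfies

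$$
\eta\le2\theta D\sum_{j\ge1}j^{-2}<1/M.
$$

*The responses.* Node $m$ privately draws a uniform symbol $X_m$. It forms $h_m$ by adding $e_{X_m}$ to the histograms on its incoming edges. Let $s_m$ be the product of the signs on all its active edges. The node sets

- $\gamma_m=b\,s_m$ if it has exactly one outgoing edge, and that edge carries $h_m$;
- $\gamma_m=b\,s_m\,\beta(h_m)$ if it has no outgoing edge;
- $\gamma_m=0$ otherwise.

The function $\beta$ is chosen below, with $|\beta|\le1$. The node then draws $O_m$ from the vector $\mu+\gamma_m(e_{X_m}-u)$, where $u$ is the uniform distribution. This is a probability vector, because $|\gamma_m|\le b\le\mu(x)$.

*The moments.* Fix $U$ with $|U|=r\le R$ and symbols $(x_m)_{m\in U}$. We evaluate the corresponding entry of $E\bigotimes_{m\in U}\gamma_me_{X_m}$.

Averaging over signs removes every configuration with an active edge between $U$ and its complement. In any other configuration with a nonzero contribution, each node of $U$ has at most one outgoing edge, and $|h_m|$ strictly increases along edges. The active edges in $U$ therefore form a forest oriented towards its roots. The edge leaving $w$ must carry the histogram of the symbols in $T_w$, and every sign occurs twice. Conversely, each rooted forest on $U$ occurs in this way.

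The number of pairs that meet $U$ is $r(M-1)-\binom r2$, and those outside the forest must be idle. Writing $h(B)=\sum_{m\in B}e_{x_m}$, the entry equals

$$
(1-\eta)^{-\binom r2}\sum_{\pi\vdash U}\prod_{B\in\pi}A^{|B|}\,t_{|B|}\,\beta\big(h(B)\big),\tag{8}
$$

where

$$
A=\frac bD(1-\eta)^{M-1},\qquad t_j=\Big(\frac{\theta}{1-\eta}\Big)^{j-1}\sum_T\prod_{w\ne\mathrm{root}}|T_w|^{-(D+1)}.
$$

Here $A\ge1/(2eD^2)$, and Lemma 2 gives $t_j\ge j!\,(4De^DM)^{1-j}$.

*The choice of $\beta$.* Let $\mathsf m_r=E_P\bigotimes_{m=1}^r(Y_m-\mu)$. The first cumulant of these tensors vanishes, and the others are the $\kappa_r$ of $P$. By (2), together with $(r-1)^{r-1}\le e^{r-1}(r-1)!$ and $M-1\ge M/2$, Lemma 3 applies with $\alpha=2e\Lambda$.

An entry of the symmetric tensor $\tilde\kappa_j$ depends only on the histogram of its indices. We may thus define

$$
\beta(h):=\frac{\tilde\kappa_j(h)}{A^jt_j}\quad\text{for } j=|h|\le R,
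$$

and $\beta(h):=0$ otherwise. The estimates above give $|\beta(h)|\le(32D^3e^{D+3}\Lambda)^j\le1$. By the definition of $\tilde\kappa$, expression (8) is now exactly the corresponding entry of $\mathsf m_r$.

Finally, let $\Pi$ be the orthogonal projector onto the vectors with zero sum, so that $\Pi e_x=e_x-u$ and $\Pi^{\otimes r}\mathsf m_r=\mathsf m_r$. In our model,

$$
E\bigotimes_{m\in U}(Y_m-\mu)=\Pi^{\otimes r}E\bigotimes_{m\in U}\gamma_me_{X_m}=\mathsf m_r
$$

for all $|U|=r\le R$. These tensors determine the $R$-partite marginals. ∎

**Corollary 1.** *For every symmetric distribution $P$ and every $2\le R\le M$,*

$$
c_D\min\Big(1,\frac1{\Lambda_R(P)}\Big)\le v_R(P)\le v_R^Q(P)\le\min\Big(1,\frac1{\Lambda_R(P)}\Big).
$$

*Proof.* The upper bound follows from Proposition 1 and (3). For $v$ equal to the left-hand side we have $v\le1/2$, so all single-variable probabilities of $P_v$ are at least $1/(2D)$. Proposition 2 then applies to $P_v$. ∎

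For $R=M$ this determines the true critical visibility up to the factor $c_D$. It also shows that quantum sources can raise the critical visibility of a symmetric distribution by at most the factor $1/c_D$, however many observables there are.

## V. LATENT VARIABLES OF HIGHER DEGREE

When a latent variable has three or more children, an index in (4) would occur in more than two factors, and the proof of Proposition 1 fails. We instead iterate a continuous version of the covariance decomposition of [1]. In this section all models are classical, and $C$ denotes a universal constant whose value may change.

Let $W^1,\dots,W^N$ be independent Brownian motions on $[0,1]$, with filtration $\mathcal F_t$. Every $\mathcal F_1$-measurable variable $X$ with finite moments has a representation $X=EX+\sum_n\int_0^1X^n_t\,dW^n_t$. We write

$$
\langle X,X'\rangle=\sum_n\int_0^1X^n_tX'^n_t\,dt,\qquad S(X)=\langle X,X\rangle^{1/2}.
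$$

The Burkholder–Davis–Gundy (BDG) inequality gives $\|X-EX\|_q\le Cq\|S(X)\|_q$ for $q\ge2$.

We also use Garsia's lemma [14]. If $A_t$ is continuous, adapted and increasing, with $A_0=0$ and $E[A_1-A_\tau|\mathcal F_\tau]\le E[\Gamma|\mathcal F_\tau]$ for all stopping times $\tau$, then $\|A_1\|_q\le q\|\Gamma\|_q$ for $q\ge1$. It yields the following vector-valued square function estimate, of a standard type.

**Lemma 4.** *For $q\ge2$, $J\ge3$ and at most $J$ variables $X_i$,*

$$
\Big\|\sum_iS(X_i)\Big\|_q\le Cq\ln J\,\Big\|\sum_i|X_i|\Big\|_q .
$$

*Proof.* Put $s=1+1/\ln J\in(1,2)$ and $A_t=\sum_iS_t(X_i)^s$, where $S_t$ integrates only up to time $t$. By subadditivity,

$$
A_1-A_\tau\le\sum_i\big(S_1(X_i)^2-S_\tau(X_i)^2\big)^{s/2}.
$$

The conditional BDG and Doob inequalities in $L^s$ show that Garsia's lemma applies with $\Gamma=(C\ln J\sum_i|X_i|)^s$. Use it with exponent $q/s$, and note that $\sum_iS(X_i)\le J^{1-1/s}A_1^{1/s}\le eA_1^{1/s}$. ∎

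**Proposition 3.** *Consider a classical model in which every latent variable has at most $d$ children, with scalar features $|Y_m|\le1$. For every $2\le r\le M/2$ there is a set $U$ of $r$ observables with*

$$
|\kappa(U)|\le\Big(\frac{Cd\,(r\ln M)^{12}}{M}\Big)^{r-1}.
$$

*Proof.* Replacing $Y_m$ by its expectation given the latent variables leaves all $\kappa(U)$ unchanged. We realize $L_n$ as a function of $W^n_1$.

Call $X$ *$U$-local* if it depends only on those $W^n$ for which $L_n$ has a child in $U$. For such $X$ the other integrands $X^n$ vanish, and the remaining ones are $U$-local.

*A recursion for the cumulants.* Define

$$
X_{\{m\}}=Y_m,\qquad X_U=\frac12\sum_{\emptyset\ne V\subsetneq U}\langle X_V,X_{U\setminus V}\rangle\quad(|U|\ge2).\tag{9}
$$

By induction and BDG, $X_U$ is $U$-local and has all moments. Moreover $\kappa(U)=EX_U$. This is the multilinear form of the cumulant recursion of [15, 16], and we recall the argument.

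Take commuting variables $z_m$ with $z_m^2=0$, and put $z_U=\prod_{m\in U}z_m$ and $N_t=\sum_Uz_UE[X_U|\mathcal F_t]$. By Itô's formula, $\exp(N_t-\frac12\langle N\rangle_t)$ is a martingale. By (9), its final value is $\prod_m(1+z_mY_m)$. Taking expectations and comparing coefficients gives (1) with $\kappa(U)=EX_U$.

Put $\xi(U)=S(X_U)$. Define $\xi(U,b)$ in the same way, but with $n$ restricted to the parents of $O_b$. The degree bound and Cauchy–Schwarz give

$$
\sum_b\xi(U,b)^2\le d\,\xi(U)^2,\qquad|\langle X_V,X_{V'}\rangle|\le\sum_{a\in V,\ b\in V'}\xi(V,b)\,\xi(V',a).\tag{10}
$$

For the second inequality, note that only common parents of some $a\in V$ and some $b\in V'$ contribute.

*The quantities to be bounded.* Let $q_j=2r\ln M/j$ for $1\le j\le r$. A maximum over at most $M$ variables costs a factor of at most $e$ in $L^{q_j}$. Choose $\Theta=C(r\ln M)^2\ge r$ so that it bounds the constants in BDG and in Lemma 4, with $J=M^r$, for all these exponents.

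We construct sets $\{1,\dots,M\}=I_0\supseteq I_1\supseteq\cdots$, discarding at each stage the observables on which too much of the variance is concentrated. At stage $j$, all sums run over the $j$-element subsets $U$ of $I_{j-1}$, and all norms are in $L^{q_j}$. With the convention $0/0=0$, define

$$
x_j=\max_c\Big\|\sum_{U\ni c}|X_U|\Big\|,\qquad Q_j=\max_c\sum_{U\ni c}\xi(U),\qquad H_j(b)=\sum_U\frac{\xi(U,b)^2}{\xi(U)}.
$$

Lemma 4 gives

$$
\Big\|\sum_{U\ni c}\xi(U)\Big\|\le\Theta x_j,\qquad\|Q_j\|\le e\Theta x_j.\tag{11}
$$

By (10) and (11), $\sum_bEH_j(b)\le dM\Theta x_j$. Let $I_j$ consist of those $b\in I_{j-1}$ with $EH_j(b)\le2rd\Theta x_j$. At most $M/(2r)$ observables are discarded.

*Concentration of $H_j(b)$.* Fix $b\in I_j$ and write $H=H_j(b)=\sum_UZ_U$. Each $Z_U$ is $U$-local and satisfies $0\le Z_U\le\xi(U)$. Put $\zeta_U=S(Z_U)$.

Only sets that contain a child of $L_n$ contribute to the integrand $H^n$. Cauchy–Schwarz with the weights $\zeta_U$ therefore gives

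$$
S(H)^2\le d\Big(\max_c\sum_{U\ni c}\zeta_U\Big)\sum_U\zeta_U .
$$

By Lemma 4 and (11), the two random factors have norms at most $e\Theta^2x_j$ and $\Theta\|H\|$. BDG now yields

$$
\|H\|\le2rd\Theta x_j+\Theta\big(ed\Theta^3x_j\|H\|\big)^{1/2},
$$

and hence $\|H\|\le7d\Theta^5x_j$. For $H_j:=\max_{b\in I_j}H_j(b)$ we conclude that

$$
\|H_j\|\le7ed\Theta^5x_j.\tag{12}
$$

*The inductive step.* Let $j\ge2$. By (9) and (10),

$$
\sum_{U\ni c}|X_U|\le\sum_{\substack{i+k=j\\ i,k\ge1}}\ \sum_{\substack{V\ni c\\|V|=i}}\ \sum_{a\in V}\ \sum_b\xi(V,b)\sum_{\substack{V'\ni b\\|V'|=k}}\xi(V',a),
$$

where all sets lie in $I_{j-1}$. In particular $a\in I_k$, so Cauchy–Schwarz gives

$$
\sum_b\Big(\sum_{V'\ni b}\xi(V',a)\Big)^2\le Q_k\sum_b\sum_{V'\ni b}\frac{\xi(V',a)^2}{\xi(V')}\le k\,Q_kH_k .
$$

Applying Cauchy–Schwarz to the sum over $b$, and using (10), we obtain

$$
\sum_{U\ni c}|X_U|\le\sum_{i+k=j}i\sqrt{dk}\;Q_i\sqrt{Q_kH_k}.
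$$

Since $1/q_j=1/q_i+1/q_k$, Hölder's inequality together with (11) and (12) yields

$$
x_j\le20\,r^{3/2}d\,\Theta^4\sum_{i+k=j}x_ix_k .
$$

As $x_1\le1$, it follows by induction that $x_j\le(20\,r^{5/2}d\,\Theta^4)^{j-1}$.

Finally, $|I_{r-1}|\ge M/2\ge r$. Each $c\in I_{r-1}$ thus belongs to at least $(M/4r)^{r-1}$ subsets of $I_{r-1}$ of size $r$. The values $|\kappa(U)|\le E|X_U|$ for these subsets sum to at most $x_r$. One of them is therefore at most $(80\,r^{7/2}d\,\Theta^4/M)^{r-1}$, which proves the claim. ∎

## VI. THE TRANSITION OF THE MONOTONE FAMILY

Let $P$ now be the perfectly correlated distribution, with $O_1=\dots=O_M$ uniform. The monotone family $\tilde P^{M:D}_p$ of [1] is then $P_v$ with $v=1-p$.

Let $\phi$ be a scalar feature map that takes each of the values $+1$ and $-1$ on $\lfloor D/2\rfloor$ symbols. If $D$ is odd, it takes the value $0$ on the remaining symbol.

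**Lemma 5.** *The distribution $P$ satisfies $\Lambda_R(P)\le3M^{1-1/R}$. For the distribution $P_v$, the features $\phi(O_m)$, and even $r=|U|$,*

$$
|\kappa(U)|\ge2\,(r-1)!\,\Big(\frac{3v}{2\pi}\Big)^r.\tag{13}
$$

*Proof.* The moment tensors of orthonormal features have norm at most $1$. Inverting (1) gives $\|\kappa_r\|\le\sum_\pi(|\pi|-1)!\le r^r$. The $r$th term in (2) is thus at most $(er)^{1/r}M^{1-1/r}\le3M^{1-1/R}$.

For (13) it suffices to take $v=1$. Then $\kappa(U)$ is the ordinary $r$th cumulant of a variable with moment generating function $1-a+a\cosh s$, where $a\in[2/3,1]$. The zeros of this function are purely imaginary, of the form $\pm iy_k$, and the smallest has $y_1\le2\pi/3$. By Hadamard's factorization theorem, the function equals $\prod_k(1+s^2/y_k^2)$. Expanding the logarithm gives $|\kappa(U)|=2(r-1)!\sum_ky_k^{-r}$. ∎

**Corollary 2.** *For the monotone family on $G_M$ and every even $R\le M$,*

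$$
\frac{c_D}{3}\,M^{-1+1/R}\le v_R\le v_R^Q\le6\,(M-1)^{-1+1/R}.\tag{14}
$$

*The true transition point, for classical or quantum sources, satisfies*

$$
\frac{c_D}{3M}\le1-p^*\le\frac7{M-1}.\tag{15}
$$

*Proof.* The lower bounds follow from Corollary 1 and Lemma 5, with $R=M$ in the case of (15).

For the upper bounds, apply (6) to the features $\phi(O_m)$, which have $\sigma_m\le1$. Combining it with (13) and $(r-1)^{r-1}\le e^{r-1}(r-1)!$ gives, for even $r$,

$$
v\le\frac{2\pi}3\Big(\frac e{M-1}\Big)^{1-1/r}.
$$

Taking $r=R$ proves (14). For (15), take the even $r\in\{M-1,M\}$, and use $((M-1)/e)^{1/r}\le e^{1/e^2}$. ∎

**Corollary 3.** *Consider a bipartite DAG in which every pair of observables has a common parent and every latent variable has at most $d$ children. For classical models, the transition point of the monotone family satisfies*

$$
\frac{c_D}{3M}\le1-p^*\le\frac{Cd\,(\ln M)^{24}}M .
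$$

*In particular, $1-p^*=M^{-1+o(1)}$ for fixed $D$ whenever $d=M^{o(1)}$.*

*Proof.* Such a DAG can simulate every model on $G_M$, which gives the lower bound.

For the upper bound we may assume that $M$ is large. Choose an even $r$ between $\ln M$ and $\ln M+2$. Proposition 3 and (13) give $v\le\frac{2\pi}3\delta^{1-1/r}$, where $\delta=Cd(r\ln M)^{12}/M\ge1/M$. Since $\delta^{-1/r}\le M^{1/r}\le e$, the claim follows. ∎

If some pair has no common parent, then $p^*=1$, since all pairs are correlated for $v>0$. Corollary 3 thus covers every nontrivial DAG of bounded latent degree.

## VII. COMPARISON WITH THE SEMIDEFINITE AND FINNER TESTS

Consider the DAG with one latent parent for each set of $d$ observables. By Proposition 4 of [1], the semidefinite test for the monotone family reduces to decomposing the $M\times M$ matrix with diagonal entries $1$ and off-diagonal entries $v^2$.

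In a positive semidefinite $d\times d$ block, the sum of all entries is at most $d$ times the trace. Hence a decomposition requires $1+(M-1)v^2\le d$. Conversely, under this condition one can divide every entry equally among the blocks that contain it. The test therefore accepts precisely when

$$
v\le\sqrt{\frac{d-1}{M-1}} .
$$

For $d=2$, comparison with (15) shows that the test overestimates the critical visibility by a factor of order $\sqrt M$. By (14) with $R=2$, this loss is unavoidable for any test based on bipartite marginals, entropic or otherwise. A constant-factor estimate of the true transition requires marginals on a number of observables of order $\ln M$, and that many suffice.

Using the full distribution does not by itself help. Let $D=2$ and $v\le1/\sqrt{M-1}$, and let $T_v$ be the noise operator on a single bit. Hölder's inequality and Bonami's hypercontractive inequality [17] give

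$$
\Big|E\prod_mf_m(O_m)\Big|\le\prod_m\|T_vf_m\|_M\le\prod_m\|f_m\|_2 .
$$

This is Finner's inequality on $G_M$ with all weights $1/2$. The other admissible weights follow by interpolation with the trivial weights $(1,0,\dots,0)$ and their permutations. Hence no Finner inequality rejects a member of the binary family that passes the semidefinite test.

In contrast, the cumulant test improves on both already at fourth order. For $\pm1$-valued features on the binary family, the fourth cumulant is $-2v^4$, and (6) requires $2v^4\le27/(M-1)^3$. This is stricter than the semidefinite test for all $M\ge15$.

## VIII. SUMMARY AND OUTLOOK

We have shown that when latent variables are shared by pairs, the monotone family becomes compatible at a visibility of order $1/M$, which is the square of the value suggested by its covariances. The reason is that latent variables with two children allow only exponentially large joint cumulants, whereas a global common cause produces factorially large ones. For symmetric distributions, the resulting inequalities are also sufficient, up to a constant amount of local noise.

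Several points remain open. We have not optimized $c_D$, and we do not know whether $M(1-p^*)$ converges. For $d\ge3$ our upper bound is classical, and it differs from the lower bound by a factor $d$ times a power of $\ln M$. Determining the dependence on $d$ would tell us how large a common cause a given visibility certifies.

Our results concern exact compatibility. A test of fixed order $r$ requires cumulants to a precision of order $M^{1-r}$, and its statistical analysis remains to be done. It would also be interesting to know whether (5) holds in theories beyond quantum mechanics, as the scalar covariance decomposition does for bipartite sources [4].

## References

[1] A. Kela, K. von Prillwitz, J. Åberg, R. Chaves and D. Gross, "Semidefinite tests for latent causal structures," IEEE Trans. Inf. Theory **66**, 339 (2020); arXiv:1701.00652.

[2] J. Åberg, R. Nery, C. Duarte and R. Chaves, "Semidefinite tests for quantum network topologies," Phys. Rev. Lett. **125**, 110505 (2020).

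[3] T. Kraft, C. Spee, X.-D. Yu and O. Gühne, "Characterizing quantum networks: Insights from coherence theory," arXiv:2006.06693.

[4] S. Beigi and M.-O. Renou, "Covariance decomposition as a universal limit on correlations in networks," arXiv:2103.14840.

[5] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," Ann. Probab. **20**, 1893 (1992).

[6] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner, "Limits on correlations in networks for quantum and no-signaling resources," Phys. Rev. Lett. **123**, 070403 (2019).

[7] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," arXiv:1707.06476.

[8] V. Gitton and R. Renner, "The elegant joint measurement is non-classical in the triangle network," arXiv:2510.15143.

[9] R. J. Evans, "Margins of discrete Bayesian networks," Ann. Statist. **46**, 2623 (2018).

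[10] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, "A tail bound for read-$k$ families of functions," arXiv:1205.1478.

[11] V. Féray, P.-L. Méliot and A. Nikeghbali, *Mod-φ Convergence: Normality Zones and Precise Deviations* (Springer, 2016).

[12] D. E. Knuth, *The Art of Computer Programming*, Vol. 3 (Addison-Wesley, 1973), section 5.1.4.

[13] O. Penrose, "Convergence of fugacity expansions for classical systems," in *Statistical Mechanics: Foundations and Applications* (Benjamin, 1967); see also A. D. Sokal, Combin. Probab. Comput. **10**, 21 (2001), section 4.

[14] C. Dellacherie and P.-A. Meyer, *Probabilities and Potential B* (North-Holland, 1982), chapter VI.

[15] H. Lacoin, R. Rhodes and V. Vargas, "A probabilistic approach of ultraviolet renormalisation in the boundary Sine-Gordon model," arXiv:1903.01394.

[16] P. K. Friz, J. Gatheral and R. Radoičić, "Forests, cumulants, martingales," arXiv:2002.01448.

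[17] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," Ann. Inst. Fourier **20**, 335 (1970).
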